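\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cgeq}{\succcurlyeq}
\newcommand{\Hrat}{H_{\mathrm{rat}}}
\newcommand{\Hint}{H_{\mathrm{int}}}
\newcommand{\Hper}{H_{\mathrm{per}}}
\newcommand{\Hord}{H_{\mathrm{ord}}}

\title{Scale types of continuous monotone preferences\\ on heterogeneous product sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the scales on which the criteria of a preference relation can be measured. The relation is any continuous nondecreasing weak order on a finite product of real intervals. A rescaling of the criteria is admissible if it preserves the relation and can be deformed into the identity through such rescalings. We prove that every criterion splits into levels that no admissible rescaling moves, and open intervals carrying a ratio, interval, periodic or ordinal scale. No other type occurs. Wherever the preference depends on a periodic or ordinal interval, the criteria on which it depends there are commensurate, and it is given by an explicit max-min formula. Criteria are not assumed to be commensurate, interchangeable or homogeneous, and neither strict monotonicity nor smoothness is required. We discuss consequences for multicriteria decision analysis, state-dependent utility, and social choice.
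\end{abstract}

\section{Introduction}
\label{sec:intro}

A representation theorem in decision theory normally comes with a statement of how far the value functions can be changed without changing the preference. Since \citet{stevens1946}, such statements have used a very short vocabulary: ratio, interval and ordinal scales. \citet{narens1981} and \citet{alper1987} gave a partial explanation. Suppose that the automorphisms of an ordered structure on the real line can move any point to any other (homogeneity), and are determined by their values at a fixed finite number of points (finite uniqueness). Then they are affine in a suitable coordinate. \citet{lucecohen1983} and \citet{lucenarens1985} applied this kind of analysis to solvable structures with two factors.

Non-additive models of multiattribute utility theory (MAUT) often satisfy neither assumption. \citet{timonin2015} axiomatized the Choquet integral on a product of two unrelated sets and found five patterns of uniqueness; see \citet{timonin2016} for $n$ criteria. In two of these patterns a single value function can be cardinal on one part of its domain and ordinal on another. He also observed that the uniqueness properties make levels of different criteria comparable, although no comparison was given at the outset. This raises two questions that go beyond any particular model. Which kinds of scale can occur on the parts of a criterion? And when does a preference force its criteria to be commensurate?

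Much of the previous work runs in the opposite direction: the transformations are fixed first, and the invariant aggregation rules are then found. For instance, a common ordinal scale leads to lattice polynomials (see \citealp{marichal2009} for a review). The theory of informational bases in social choice treats a list of groups one at a time \citep{sen1977,daspremont1977,gevers1979,roberts1980,bossert2004}. \citet{mononen2023,mononen2024} derives comparability across persons or states from preferences, with cardinal utilities already available. These results do not say whether other scales have been overlooked.

In this paper neither a model nor a group is fixed. We take any continuous nondecreasing weak order on a finite product of intervals, and study the rescalings of the criteria that preserve it and can be deformed into the identity. Each criterion then splits into fixed levels and open intervals, which we call zones. We show that every zone has one of four types: ratio, interval, periodic or ordinal. Zones of the last two types form classes of commensurate zones. Each class can be rescaled independently of everything else, and affects the preference only through a max-min formula. Thus criteria that act together are either cardinal or commensurate.

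The closest mathematical result is due to \citet{giblin2006}, who classified the closed transitive groups of orientation-preserving circle homeomorphisms that contain a non-constant path. Our restriction to deformable rescalings is of the same kind as theirs. Their theorem does not cover the present problem, because our group acts on many intervals at once, and the group induced on one of them is not known beforehand to be closed. Their list also contains projective groups, which turn out to be impossible here. Our proof uses monotonicity to obtain a substitute for finite uniqueness, and then applies a theorem of \citet{gleason1957}.

Section~\ref{sec:defs} introduces rescalings and max-min polynomials. Section~\ref{sec:axioms} lists the axioms, Section~\ref{sec:main} states the main theorems, and Section~\ref{sec:appl} gives applications. Proofs are in the Appendix.

\section{Admissible rescalings in MAUT}
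\label{sec:defs}

Let $N=\{1,\dots,n\}$ be the set of criteria and $X=X_1\times\dots\times X_n$, where each $X_i$ is a nondegenerate real interval, with or without endpoints. Only the order of each $X_i$ matters. We write $x\gg y$ if $x_i>y_i$ for all $i$. The vector of ones is $\one$, and $\one_B$ is the indicator of a set $B$.

\subsection{The model}

Let $\cgeq$ be a binary relation on $X$, with $\succ$ and $\sim$ defined as usual.

\begin{definition}
A \emph{rescaling} is a map $g(x)=(g_1(x_1),\dots,g_n(x_n))$, where $g_i$ is an increasing homeomorphism of $X_i$ onto itself. It is a \emph{symmetry} if $x\cgeq y\iff g(x)\cgeq g(y)$. The group of symmetries is $G$. A symmetry is \emph{admissible} if it is joined to the identity by a path in $G$. The admissible symmetries form a normal subgroup $G^0$.
\end{definition}

Rescalings carry the topology of pointwise convergence. It coincides with that of locally uniform convergence and makes them a Polish group.

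Four groups of increasing homeomorphisms $\varphi$ of $\R$ will appear:
\begin{center}
\begin{tabular}{lll}
ratio & $\Hrat$ & $\varphi(t)=t+b$,\\
interval & $\Hint$ & $\varphi(t)=at+b$ with $a>0$,\\
periodic & $\Hper$ & all $\varphi$ with $\varphi(t+1)=\varphi(t)+1$,\\
ordinal & $\Hord$ & all $\varphi$.
\end{tabular}
\end{center}
The first is the group of a ratio scale written in logarithms. The third preserves order and a threshold, and is familiar from threshold measurement \citep{narens1994}.

\subsection{Properties of max-min polynomials}
\label{sec:poly}

\begin{definition}
A \emph{lattice polynomial} on $\R^m$ is a function
\[
P(t)=\max_{B\in\mathcal W}\ \min_{j\in B}t_j,
\]
where $\mathcal W$ is a nonempty family of nonempty subsets of $\{1,\dots,m\}$. A \emph{periodic polynomial} is a function
\[
P(t)=\max_{k\in\mathcal U}\ \min_{1\le j\le m}(t_j-k_j),
\]
where $\mathcal U$ is a nonempty, proper, upward closed subset of $\Z^m$.
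\end{definition}

We note the following properties.
\begin{enumerate}
\item The second maximum exists. If $k^0\notin\mathcal U$, all its terms are at most $\max_j(t_j-k^0_j)$, and they lie in a closed discrete set.
\item Both kinds of polynomial are nondecreasing and satisfy $P(t+b\one)=P(t)+b$, so they are continuous.
\item We have $P(\varphi(t_1),\dots,\varphi(t_m))=\varphi(P(t))$, for all $\varphi\in\Hord$ in the lattice case and all $\varphi\in\Hper$ in the periodic case.
\item Away from the hyperplanes $t_i-t_j\in\Z$, $i\ne j$, the function $P$ depends locally on one variable only.
\end{enumerate}
For example, $\mathcal U=\{k:\sum_jk_j\ge0\}$ gives
\begin{equation}\label{eq:floor}
P(t)=\max\Big\{c:\sum_j\lfloor t_j-c\rfloor\ge0\Big\},
\end{equation}
which differs from the arithmetic mean by at most $1$.

\section{Axioms}
\label{sec:axioms}

\begin{enumerate}[label=\textbf{A\arabic*.}]
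\item $\cgeq$ is a weak order.
\item Continuity: the sets $\{x:x\cgeq y\}$ and $\{x:y\cgeq x\}$ are closed in $X$ for every $y$.
\item Monotonicity: if $x_i\ge y_i$ for all $i$, then $x\cgeq y$.
\end{enumerate}
Under these axioms $\cgeq$ is represented by a continuous nondecreasing function $F$ \citep{debreu1954}. We treat the interval $X_0=F(X)$ as one more scale, that of overall value. Each symmetry $g$ induces an increasing homeomorphism $g_0$ of $X_0$ by
\begin{equation}\label{eq:equi}
F(g(x))=g_0(F(x)),
\end{equation}
and $g\mapsto g_0$ is a continuous homomorphism. We write $ga$ for $g_j(a)$ when it is clear that $a\in X_j$. The last axiom names the group to be studied.
\begin{enumerate}[resume,label=\textbf{A\arabic*.}]
\item Invariance: $\Gamma$ is a path-connected subgroup of $G$.
\end{enumerate}

\begin{definition}
Let $j\in\{0,1,\dots,n\}$. A level $a\in X_j$ is \emph{absolute} if $\Gamma$ fixes it. Every other orbit of $\Gamma$ in $X_j$ is called a \emph{zone}. A \emph{cell} is a product $D=D_1\times\dots\times D_n$ of orbits $D_i\subset X_i$. By $A(D)$ we denote the set of criteria that are \emph{essential} on $D$, that is, on which $F|_D$ depends.
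\end{definition}

Zones are open intervals (Lemma~\ref{lm:orbit}), and the cells partition $X$. For each cell, $F(D)$ is an interval and a union of orbits.

\begin{definition}
A \emph{value function} on a zone $Z$ is an increasing homeomorphism $f_Z:Z\to\R$. The zone has ratio, interval, periodic or ordinal \emph{type} if, for some value function, $\{f_Z\circ g\circ f_Z^{-1}:g\in\Gamma\}$ is the corresponding group. It is \emph{cardinal} if it has ratio or interval type.
\end{definition}

\begin{definition}
A \emph{matching} of zones $Z$ and $Z'$ is an increasing homeomorphism $\alpha:Z\to Z'$ with $\alpha(ga)=g\alpha(a)$ for all $g\in\Gamma$ and $a\in Z$. Zones that admit a matching are \emph{commensurate}. A \emph{class} is an equivalence class of commensurate zones.
\end{definition}

\subsection{Discussion of axioms}

Axiom \textbf{A4} has two readings. With $\Gamma=G^0$ it holds automatically, and zones and cells are determined by the preference alone. Alternatively, $\Gamma$ may be an invariance requirement imposed in advance, as in social choice. A matching makes the statement ``$a\in Z$ is at least as good as $a'\in Z'$'' meaningful, since the inequality $\alpha(a)\ge a'$ survives every rescaling in $\Gamma$.

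As in \citet{narens1981}, scale type is defined through maps of the domain onto itself, so it depends on the domain. By the uniqueness of additive representations \citep{krantz1971}, the sum $x_1+x_2$ has interval type on $\R^2$ and ratio type on $(0,\infty)^2$, while on $[0,1]^2$ all its levels are absolute. We do not classify changes of value functions that alter their ranges.

\section{Representation theorem}
\label{sec:main}

\begin{theorem}\label{th:main}
Let \textbf{A1}--\textbf{A4} hold. For each class $\kappa$ of non-cardinal zones there exist a group $H_\kappa\in\{\Hord,\Hper\}$ and value functions $f_Z$, $Z\in\kappa$, with the following properties.
\begin{enumerate}
\item For every cell $D$, exactly one of the following holds:
\begin{enumerate}[label=\alph*)]
\item the zones $D_i$, $i\in A(D)$, and the zones contained in $F(D)$ are all cardinal;
\item $Y=F(D)$ is a zone, $Y$ and all $D_i$, $i\in A(D)$, belong to one non-cardinal class $\kappa$, and
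\begin{equation}\label{eq:repr}
f_Y(F(x))=P\big((f_{D_i}(x_i))_{i\in A(D)}\big)\qquad\text{for all }x\in D,
\end{equation}
where $P$ is a lattice polynomial if $H_\kappa=\Hord$ and a periodic polynomial if $H_\kappa=\Hper$.
\end{enumerate}
\item For each $g\in\Gamma$ and each $\kappa$ there is one $\varphi\in H_\kappa$ such that $g=f_Z^{-1}\circ\varphi\circ f_Z$ on all $Z\in\kappa$.
\item Take any $g\in\Gamma$ and any $\varphi_\kappa\in H_\kappa$, one for each $\kappa$. The rescaling equal to $f_Z^{-1}\circ\varphi_\kappa\circ f_Z$ on every $Z\in\kappa$, and to $g$ at all other levels, is an admissible symmetry.
\end{enumerate}
\end{theorem}

For $\Gamma=G^0$ this gives the uniqueness properties.

\begin{theorem}\label{th:types}
Let \textbf{A1}--\textbf{A3} hold and let $\Gamma=G^0$.
\begin{enumerate}
\item Every zone has ratio, interval, periodic or ordinal type. Each of these types occurs for some preference.
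\item $G^0\cong G^{\mathrm{card}}\times\prod_\kappa H_\kappa$, where $G^{\mathrm{card}}$ consists of the admissible symmetries that are the identity on all non-cardinal zones.
\item Every symmetry, admissible or not, maps each zone onto a zone of the same type. In terms of the value functions, it is affine on cardinal zones and belongs to $\Hper$ on periodic zones.
\end{enumerate}
\end{theorem}

\subsection{Non-cardinal scales imply commensurateness}
\label{sec:comm}

By Theorem~\ref{th:main}, two criteria that are essential on the same cell are either both cardinal or commensurate there. In a non-cardinal class the matching is unique, up to an integer shift in the periodic case (Lemma~\ref{lm:central}).

Property 4 of Section~\ref{sec:poly} gives a simple test. If $F$ is strictly increasing in two criteria from $A(D)$ on some nonempty open part of $D$, then case a) holds. A trade-off in one small region therefore makes every criterion that is essential on the cell cardinal on its whole zone.

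On cardinal cells, non-additivity alone does not give commensurateness, in contrast with the two-criteria Choquet model. The function $\min(2x_1+x_2,\,3x_1+2x_2)$ on $\R^2$ has the admissible symmetries $(x_1+b,\,x_2-b)$. They move the two criteria in opposite directions, so there is no matching.

\subsection{Extension to arbitrary symmetries}

An absolute level may still be moved by symmetries outside $G^0$. Under strict monotonicity there are very few such moves.

\begin{theorem}\label{th:strict}
Let $n\ge2$, let \textbf{A1}--\textbf{A3} hold with $F$ strictly increasing in each criterion, and let $\Gamma=G^0$. Then $G$ is a Lie group, every zone is cardinal, and a level is absolute if and only if its orbit under $G$ is countable.
\end{theorem}

Without strict monotonicity, we do not determine how $G$ can act on the absolute levels.

\section{Applications}
\label{sec:appl}

\subsection{Multicriteria decision analysis}

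Consider the Choquet integral with capacity $\nu(\{1\})=1$, $\nu(\{2\})=\frac12$, which falls under one of the mixed cases of \citet{timonin2015}:
\[
F(x)=\max\big(x_1,\tfrac12(x_1+x_2)\big)\qquad\text{on }\R\times(-\infty,0).
\]
It is admissible to multiply all negative levels by a common positive constant, and to rescale the positive levels of $X_1$ arbitrarily. If $0\in X_1$ were not absolute, $X$ would be a single non-cardinal cell, which the test of Section~\ref{sec:comm} forbids. So the first criterion consists of a cardinal zone, an absolute level and an ordinal zone. Theorem~\ref{th:types} shows that this picture is close to the general one. The only further kind of zone that a continuous monotone model can produce is the periodic one.

\subsection{State-dependent utility}

Let $N$ be a set of states and $X_i$ the outcomes available in state $i$. There are no constant acts with which to compare outcomes across states. By Theorem~\ref{th:main}, the preference itself supplies such comparisons for the essential states of every non-cardinal cell.

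The theorem also limits attempts to weaken cardinality slightly. Suppose that preferences are required to be invariant under a path-connected group that is not affine, in any coordinate, on one of its orbits. By part 3, they are then invariant under a whole periodic or ordinal group on that orbit.

\subsection{Social choice}

Let $N$ be a society and $x$ a vector of individual welfare levels. The group $G^0$ is the largest path-connected informational basis compatible with the ordering. Most standard bases contain a transformation that raises all levels of all agents. In that situation the possible groups can be listed exactly.

\begin{corollary}\label{cor:list}
Let $n\ge2$, let \textbf{A1}--\textbf{A3} hold, and let $F$ depend on every agent. Suppose that some $g\in G^0$ satisfies $g(x)\gg x$ for all $x$. Then value functions identify $X$ with $\R^n$ in such a way that $G^0$ is one of the following:
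\begin{enumerate}
\item $\{(\varphi,\dots,\varphi):\varphi\in\Hord\}$;
\item $\{(\varphi,\dots,\varphi):\varphi\in\Hper\}$;
\item $\{t\mapsto\lambda t+b:\lambda>0,\ b\in T\}$, for a linear subspace $T$ containing $\one$;
\item $\{t\mapsto t+b:b\in T\}$, for a proper linear subspace $T$ containing $\one$.
\end{enumerate}
Every group in this list occurs.
\end{corollary}

In case 3, $T=\R\one$ is cardinal full comparability and $T=\R^n$ is cardinal unit comparability.

Continuity can be dropped at the price of ignoring how ties are broken, as in the weak representations of \citet{roberts1980}. Call a weak order \emph{Paretian} if $x\gg y$ implies $x\succ y$.

\begin{corollary}\label{cor:arrow}
Let $\Gamma$ be a path-connected group of rescalings of $\R^n$. Suppose that for every $x$ there are $g\in\Gamma$ arbitrarily close to the identity with $g(x)\gg x$. For every $\Gamma$-invariant Paretian weak order $\cgeq$ there is a continuous one, $\cgeq^*$, such that $x\succ^*y$ implies $x\succ y$. Either the scales of all agents essential for $\cgeq^*$ are cardinal, or they are commensurate and $\cgeq^*$ is represented by a lattice or periodic polynomial of their value functions.
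\end{corollary}

If $\Gamma$ consists of all rescalings, no scale is cardinal and no two are commensurate, so there is a dictator. This is the welfarist form of Arrow's theorem. Among the bases covered by the corollary, cardinality and commensurateness are therefore the only ways to avoid it.

\section*{Appendix}
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{section}{0}

Section~\ref{sec:sketch} outlines the argument. Sections~\ref{sec:tech}--\ref{sec:uniq} prove Theorems~\ref{th:main} and~\ref{th:types}, Section~\ref{sec:strict} proves Theorem~\ref{th:strict}, and Section~\ref{sec:bases} proves the corollaries.

\section{Proof sketch}
\label{sec:sketch}

\begin{enumerate}
\item Determine the matchings between non-cardinal zones (Section~\ref{sec:tech}).
\item Restrict $F$ to one cell and to one invariant interval of overall values, called a window (Section~\ref{sec:window}).
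\item Show that a symmetry with bounded orbits forces an indifference surface to contain pieces of coordinate hyperplanes. Unless such pieces are dense, a symmetry is determined on any compact set by its values at $2n+2$ points. Deduce that the scales are cardinal (Section~\ref{sec:rigid}).
\item If the pieces are dense, extend each of them to a matching and obtain the max-min formula (Section~\ref{sec:flat}).
\item Assemble the cells (Sections~\ref{sec:global} and~\ref{sec:uniq}).
\end{enumerate}

Besides standard facts about Lie groups and dimension, we use four published results.
\begin{description}
\item[H\"older] \citep[see][]{ghys2001}. A group of increasing homeomorphisms of $\R$ in which only the identity has a fixed point, ordered pointwise, is order-isomorphic to a subgroup of $(\R,+)$.
\item[Lie] \citep[see][Section 4.1]{ghys2001}. A continuous transitive action of a connected Lie group on $\R$, taken modulo its kernel, is conjugate to the action of $\Hrat$, of $\Hint$, or of the universal cover of $\mathrm{PSL}_2(\R)$ on the universal cover of the projective line. The conjugacy can be taken increasing.
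\item[Gleason--Palais] \citep[Section 7]{gleason1957}. If the compact subsets of a path-connected metrizable group have bounded dimension, then the group is a connected Lie group in a finer topology, namely the associated locally arcwise connected topology.
\item[Gleason--Yamabe] \citep[see][]{tao2014}. Every locally compact group has an open subgroup whose quotient by some compact normal subgroup is a Lie group.
\end{description}

\section{Technical lemmas}
\label{sec:tech}

\begin{lemma}\label{lm:orbit}
Every zone is an open interval. If $a$ lies in a zone and $V$ is a neighbourhood of the identity in $\Gamma$, then $Va$ is a neighbourhood of $a$.
\end{lemma}
\begin{proof}
Orbits are path-connected, hence intervals, so it suffices to prove the second claim. Take a path $g^s$, $0\le s\le1$, in $\Gamma$ with $g^0=\id$ and $g^1a>a$. Let $r$ be the last time at which $g^ra=a$, and put $h^s=(g^r)^{-1}g^s$. Then $h^r=\id$, and $h^sa>a>(h^s)^{-1}a$ for $s>r$. For $s$ close to $r$ both $h^s$ and its inverse lie in $V$. The intermediate value theorem finishes the proof.
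\end{proof}

A \emph{bump} of an increasing homeomorphism is a connected component of the set of points that it moves. Call a zone \emph{free} if every $g\in\Gamma$ with a fixed point in it is the identity on it. Commensurate zones are either all free or all non-free.

\begin{lemma}\label{lm:central}
A free zone has ratio type. For a class $\kappa$ of non-free zones there exist $C_\kappa\in\{\{0\},\Z\}$ and value functions $f_Z$, $Z\in\kappa$, in terms of which the matchings between any two zones of $\kappa$ are exactly the maps $t\mapsto t+k$, $k\in C_\kappa$.
\end{lemma}
\begin{proof}
The group induced on a free zone is order-isomorphic to the zone, by the orbit map, and to a subgroup of $\R$, by H\"older's theorem. A subgroup of $\R$ with the order type of an open interval is $\R$ itself. This gives the ratio type.

Let $Z$ be non-free. Then some $g\in\Gamma$ has a bump $J\subset Z$ with an endpoint $\beta\in Z$. Let $C$ be the group of matchings of $Z$ with itself. The fixed set of $\sigma\in C$ is $\Gamma$-invariant, so it is empty unless $\sigma=\id$. All points of $C\beta$ are fixed by $g$, so $C\beta$ misses $J$.

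We claim that $C\beta$ has no accumulation point in $Z$. Suppose that distinct points $\sigma_k\beta$ converge to $a\in Z$. By Lemma~\ref{lm:orbit}, $\sigma_k\beta=h_ka$ with $h_k\to\id$ in $\Gamma$. The matching $\tau_k=\sigma_{k+1}\sigma_k^{-1}\ne\id$ sends $h_ka$ to $h_{k+1}a$. Hence
\[
\tau_ka=h_k^{-1}h_{k+1}a\to a,\qquad \tau_k^{-1}a=h_{k+1}^{-1}h_ka\to a.
\]
Since $\beta\in\Gamma a$, both $\tau_k\beta$ and $\tau_k^{-1}\beta$ tend to $\beta$. They lie on opposite sides of $\beta$, so one of them eventually lies in $J$, a contradiction.

Thus $C$ is trivial, or it is generated by the element $\sigma$ that sends $\beta$ to the next point of $C\beta$. In the first case choose $f_Z$ arbitrarily. In the second choose it so that $\sigma$ becomes $t\mapsto t+1$. For every other $Z'\in\kappa$ put $f_{Z'}=f_Z\circ\alpha$, where $\alpha:Z'\to Z$ is a matching.
\end{proof}

Let $\Phi:\R^m\to\R$ be continuous and nondecreasing, and put $\Sigma_c=\Phi^{-1}(c)$. A \emph{facet} of $\Sigma_c$ is a subset of the form $\{x:x_j=q,\ x_{-j}\in B\}$, where $B$ is a nonempty open box. For $m=1$ this is a single point.

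\begin{lemma}\label{lm:baire}
Suppose that $\Sigma_c$ has empty interior. If $x\in\Sigma_c$ and $z\gg x\gg y$, then $\Phi(z)>c>\Phi(y)$. Moreover, a nonempty relatively open subset of $\Sigma_c$ that is covered by countably many hyperplanes $\{x_j=q\}$ contains a facet.
\end{lemma}
\begin{proof}
If the first claim failed, $\Phi$ would equal $c$ on a box. Let $\pi$ be the projection of $\R^m$ onto $\R^m/\R\one$. For $x\in\Sigma_c$ and $\varepsilon>0$, the inequalities $\Phi(x'-\varepsilon\one)<c<\Phi(x'+\varepsilon\one)$ hold at $x'=x$, hence for all $x'$ near $x$. By the intermediate value theorem, $\pi|_{\Sigma_c}$ is an open map. By Baire's theorem, the given subset has a nonempty relatively open part $O$ that lies in one hyperplane. Since $\pi$ maps this hyperplane homeomorphically onto $\R^m/\R\one$, the set $O$ is open in the hyperplane.
\end{proof}

\section{Reduction to a window}
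\label{sec:window}

Fix a cell $D$. A \emph{window} is a nonempty open interval $Y\subset F(D)$ that is either a zone or consists of absolute levels. For a window $Y$, truncate $F|_D$ by putting
\[
\Phi=\min\big(\max(F|_D,\inf Y),\sup Y\big).
\]
As $Y$ is invariant, $\Phi$ still satisfies \eqref{eq:equi} for $g\in\Gamma$. Call a criterion \emph{active} in $Y$ if $\Phi$ depends on it.

Every $i\in A(D)$ is active in some window. Indeed, take $x,y\in D$ that differ only in criterion $i$, with $F(x)<F(y)$. The interval $(F(x),F(y))$ either meets a zone, which is then a window, or is a window itself.

Until the end of Section~\ref{sec:flat} we fix a window $Y$. We discard the inactive criteria, number the active ones $1,\dots,m$, and identify their zones with $\R$ by increasing homeomorphisms. Thus $\Phi$ is defined on $\R^m$, $m\ge1$, and $\Gamma$ is transitive on each factor. If $Y$ is a zone, the uncountably many disjoint sets $\Sigma_c$, $c\in Y$, are permuted transitively by $\Gamma$. They all have empty interior, so Lemma~\ref{lm:baire} applies to them.

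Let $x\in\Phi^{-1}(Y)$. Call $x$ \emph{$j$-sensitive} if $t\mapsto\Phi(t,x_{-j})$ is not constant in any neighbourhood of $x_j$. Such points exist for each $j$, because $j$ is active and $\Phi$ is continuous. Call $x$ \emph{curved} if it is not in the closure of the union of the facets of $\Sigma_{\Phi(x)}$. Both properties are $\Gamma$-invariant.

\begin{definition}
The window $Y$ is \emph{flat} if it is a non-free zone and there are no curved points. Otherwise it is \emph{rigid}.
\end{definition}

\begin{lemma}\label{lm:witness}
Let $E\subset\Phi^{-1}(Y)$ be nonempty and $\Gamma$-invariant. Let $\ell$ be a coordinate projection and $K\subset\R$ compact, or let $Y$ be a zone, $\ell=\Phi$ and $K\subset Y$ compact. Then $K\subset\ell(E\cap M)$ for some compact $M\subset\Phi^{-1}(Y)$.
\end{lemma}
\begin{proof}
By transitivity, each $a\in K$ equals $\ell(x)$ for some $x\in E$. Let $M_a\subset\Phi^{-1}(Y)$ be a compact neighbourhood of $x$. We have $gx\in E\cap M_a$ for all $g$ near the identity. By Lemma~\ref{lm:orbit}, $\ell(E\cap M_a)$ is a neighbourhood of $a$. Finitely many of these neighbourhoods cover $K$.
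\end{proof}

\section{Rigid windows are cardinal}
\label{sec:rigid}

\begin{lemma}\label{lm:bump}
Let $Y$ be a zone. Suppose that $g\in\Gamma$ fixes the endpoints of compact intervals $Q_1,\dots,Q_m$, and that $g_0$ has a bump $(\beta',\beta)$ with $\beta\in Y$. Put $Q=\prod_jQ_j$. Then $\Sigma_\beta\cap Q$ is covered by countably many hyperplanes $\{x_j=q\}$.
\end{lemma}
\begin{proof}
Replacing $g$ by its inverse if necessary, assume that the iterates $g^kc$ tend to $\beta$ for all $c\in(\beta',\beta]$. Let $E_j$ be the countable set of right endpoints of bumps of $g_j$. Suppose that $y\in\Sigma_\beta\cap Q$ and $y_j\notin E_j$ for all $j$.

Each sequence $g^{-k}y_j$ is monotone and stays in $Q_j$, so it converges to a fixed point $x_j$. By continuity $\Phi(x)=\beta$. Choose $x'\ll x$ with $\Phi(x')>\beta'$. Then
\begin{equation}\label{eq:limit}
\Phi(g^kx')\to\beta.
\end{equation}
For each $j$ there are three cases.
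\begin{enumerate}
\item $gy_j>y_j$. Then $x_j<y_j$, and $g^kx'_j<x_j$ for all $k$.
\item $gy_j<y_j$. Then $g^{-k}y_j$ increases to $x_j$, so $x'_j\le g^{-l}y_j$ for some $l$. Hence $g^kx'_j\le gy_j<y_j$ for $k>l$.
\item $gy_j=y_j$. Then $x_j=y_j$. Since $y_j\notin E_j$, there is a fixed point $p\in[x'_j,y_j)$, and $g^kx'_j\le p$ for all $k$.
\end{enumerate}
So there is $y'\ll y$ with $g^kx'\le y'$ for all large $k$. By Lemma~\ref{lm:baire}, $\Phi(y')<\beta$. This contradicts \eqref{eq:limit}.
\end{proof}

The next lemma replaces finite uniqueness. The points it uses depend on the compact sets, but their number does not.

\begin{lemma}\label{lm:finite}
Let $Y$ be rigid, and let $K_0\subset Y$ and $K_1,\dots,K_m\subset\R$ be compact. For every sufficiently large compact interval $Q_0\subset Y$, and then for all sufficiently large compact intervals $Q_1,\dots,Q_m$, the following holds. If $g\in\Gamma$ fixes the $2m+2$ endpoints of $Q_0,\dots,Q_m$, then $g_j=\id$ on $K_j$ for $j=0,\dots,m$.
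\end{lemma}
\begin{proof}
For $j\ge1$, Lemma~\ref{lm:witness} gives a compact $M_j\subset\Phi^{-1}(Y)$ such that each $a\in K_j$ is the $j$th coordinate of a $j$-sensitive point of $M_j$. Let $Q_0$ contain $K_0$ and all $\Phi(M_j)$ in its interior. If $Y$ is a non-free zone, curved points exist, and we take a compact $M_0$ containing a curved point of $\Sigma_c$ for each $c\in Q_0$. Otherwise let $M_0=\varnothing$. Let $Q=Q_1\times\dots\times Q_m$ contain $M_0,\dots,M_m$ in its interior, and let $g$ fix the endpoints.

We first show that $g_0=\id$ on $Q_0$. This is clear if $Y$ is a free zone or consists of absolute levels. In the remaining case, suppose that $g_0$ has a bump $(\beta',\beta)\subset Q_0$. Take a curved point $x\in\Sigma_\beta\cap M_0$. By Lemmas~\ref{lm:bump} and~\ref{lm:baire}, every neighbourhood of $x$ in $\Sigma_\beta$ contains a facet. This contradicts the definition of a curved point.

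Now suppose that $g_j$ moves $a\in K_j$, where $j\ge1$. Take a $j$-sensitive $x\in M_j$ with $x_j=a$. There is $y\in Q$, differing from $x$ only in coordinate $j$, such that $y_j$ lies in the same bump as $a$, $\Phi(y)\in Q_0$, and $\Phi(y)\ne\Phi(x)$. The sequences $g^kx$ and $g^ky$ converge to the same point of $Q$. But $\Phi(g^kx)=\Phi(x)$ and $\Phi(g^ky)=\Phi(y)$ for all $k$, which contradicts continuity.
\end{proof}

\begin{lemma}\label{lm:rigid}
If $Y$ is rigid, the zones of all active criteria are cardinal. If $Y$ is also a zone, it is cardinal too.
\end{lemma}
\begin{proof}
Let $H$ be the group of tuples $(g_0|_Y,g_1,\dots,g_m)$, $g\in\Gamma$, with the topology of locally uniform convergence. It is path-connected. Choose compact exhaustions $(K_j^r)_{r\ge1}$ of the $m+1$ intervals, and use the metric
\[
d(g,h)=\sum_{r\ge1}2^{-r}\min\Big(1,\ \max_j\sup_{K_j^r}|g_j-h_j|\Big).
\]
Apply Lemma~\ref{lm:finite} to the sets $K_j^r$, and let $e_r:H\to\R^{2m+2}$ be evaluation at the resulting endpoints. If $e_r(g)=e_r(h)$, then $h^{-1}g$ fixes these endpoints, so $d(g,h)\le2^{-r}$. Thus each compact subset of $H$ has continuous maps into $\R^{2m+2}$ whose fibres have arbitrarily small diameter. Pulling back fine open covers shows that its covering dimension is at most $2m+2$. By the Gleason--Palais theorem, $H$ is a connected Lie group in a finer topology. Its actions remain continuous in that topology.

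Lie's theorem now applies to each zone in the statement. It remains to exclude the projective case. If it occurred, the Lie algebra of $H$ would map onto $\mathfrak{sl}_2(\R)$. By Levi's theorem, some subalgebra $\mathfrak s$ would map isomorphically. Let $\xi\in\mathfrak s$ correspond to $\mathrm{diag}(1,-1)$, so that $\exp\xi\ne\id$.

Since $\mathfrak s$ is simple, on each of the $m+1$ intervals it acts either trivially or as the full projective algebra. In the latter case the image of $\xi$ is hyperbolic, because $\operatorname{ad}\xi$ has nonzero real eigenvalues on $\mathfrak s$. Its flow then fixes two points of the projective line and all their lifts. In both cases $\exp\xi$ has fixed points arbitrarily close to both ends of the interval. We can therefore choose the endpoints in Lemma~\ref{lm:finite} among these fixed points, whatever the sets $K_j$. Hence $\exp\xi=\id$, a contradiction.
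\end{proof}

\section{Flat windows give max-min polynomials}
\label{sec:flat}

\begin{lemma}\label{lm:match}
Let $Y$ be a zone and $c\in Y$. If $\Sigma_c$ has a facet in $\{x_j=q\}$, there is a matching of the $j$th factor with $Y$ that sends $q$ to $c$.
\end{lemma}
\begin{proof}
Let $O=\{(gq,gc):g\in\Gamma\}$. A \emph{branch} is a continuous nondecreasing function $\alpha$ on an open interval, with graph in $O$, such that for each $t$ in its domain $\alpha(gt)=g\alpha(t)$ for all $g$ near the identity.

A branch passes through every $(q',c')\in O$. Indeed, $\Sigma_{c'}$ has a facet $\{q'\}\times B$. Fix $s\in B$ and put $\alpha(t)=\Phi(t,s)$. The set $V=\{g\in\Gamma:g^{-1}s\in B\}$ is an open neighbourhood of the identity, and for $g\in V$
\[
\alpha(gq')=\Phi\big(g(q',g^{-1}s)\big)=gc'.
\]
As $V$ is open, the restriction of $\alpha$ to an open interval around $q'$ contained in $Vq'$ is a branch. Such an interval exists by Lemma~\ref{lm:orbit}.

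By the same lemma, two branches that agree at a point agree near it, and hence on their whole common domain. So the graphs of the maximal branches partition $O$. For each of these graphs, the set of $g$ for which $(gq,gc)$ lies on it is open in $\Gamma$. Since $\Gamma$ is connected, $O$ is the graph of a single branch $\alpha$.

By transitivity, $\alpha$ maps the whole factor onto $Y$, and it commutes with $\Gamma$. Its fibres are uncountably many disjoint intervals, permuted transitively, so they are points. Hence $\alpha$ is a matching.
\end{proof}

\begin{lemma}\label{lm:flat}
Let $Y$ be flat, and let $\kappa$ be its class. Then $F(D)=Y$, all $D_i$ with $i\in A(D)$ belong to $\kappa$, and \eqref{eq:repr} holds for the value functions of Lemma~\ref{lm:central}. Here $P$ is a lattice polynomial if $C_\kappa=\{0\}$, and a periodic polynomial if $C_\kappa=\Z$.
\end{lemma}
\begin{proof}
Write $C=C_\kappa$. Let $S$ be the set of $j$ such that some $\Sigma_c$, $c\in Y$, has a facet in a hyperplane $\{x_j=q\}$. By Lemma~\ref{lm:match}, the zones of these criteria belong to $\kappa$. Identify them, and $Y$, with $\R$ by the value functions of Lemma~\ref{lm:central}. Then $c-q\in C$ for every such facet. Facets are dense in each $\Sigma_c$ and $C$ is closed, so
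\begin{equation}\label{eq:select}
\Phi(x)\in\bigcup_{j\in S}(x_j+C)\qquad\text{for all }x\in\Phi^{-1}(Y).
\end{equation}

Follow a line segment that starts in $\Phi^{-1}(Y)$. As long as it stays in this open set, \eqref{eq:select} shows that $\Phi$ is a continuous selection from a locally finite family of affine functions with bounded slopes. So $\Phi$ is Lipschitz there, and stays in a compact subset of $Y$. The segment therefore never leaves $\Phi^{-1}(Y)$. It follows that $F(D)=Y$, that $\Phi=F|_D$, and that the active criteria are those in $A(D)$. For $j\notin S$, the function $t\mapsto\Phi(t,x_{-j})$ is continuous with countable range, hence constant. So $S=\{1,\dots,m\}$.

Let $C=\Z$. For $k\in\Z^m$ and $c\in\R$, by \eqref{eq:select} the function $\Phi-c$ has no zero on the open cube $c\one+k+(0,1)^m$, so it has a constant sign there. Its value at the centre is continuous in $c$, so this sign depends only on $k$. Let $\mathcal U$ be the set of $k$ for which the sign is positive. By Lemma~\ref{lm:baire} and continuity, $\Phi(x)\ge c$ holds exactly when $\Phi(x+\varepsilon\one)>c$ for all small $\varepsilon>0$. Hence
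\[
\Phi(x)\ge c\iff(\lfloor x_j-c\rfloor)_j\in\mathcal U.
\]
The set $\mathcal U$ is upward closed by monotonicity. It is nonempty and proper because $\Phi$ is onto $\R$. So $\Phi(x)\ge c$ exactly when $\min_j(x_j-k_j)\ge c$ for some $k\in\mathcal U$, and $\Phi$ is a periodic polynomial.

Let $C=\{0\}$. For $B\subset\{1,\dots,m\}$, replace the cube by the open orthant on which $x_j>c$ for $j\in B$ and $x_j<c$ otherwise, and its centre by $(c-\frac12)\one+\one_B$. Let $\mathcal W$ be the family of $B$ with positive sign. The same argument shows that $\Phi(x)\ge c$ exactly when $\{j:x_j\ge c\}\in\mathcal W$. The family $\mathcal W$ is upward closed and nonempty, and does not contain $\varnothing$. So $\Phi$ is a lattice polynomial.
\end{proof}

\section{Constructing global symmetries on $X$}
\label{sec:global}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Non-cardinal zones are non-free by Lemma~\ref{lm:central}. Use the value functions of that lemma, and put $H_\kappa=\Hord$ if $C_\kappa=\{0\}$ and $H_\kappa=\Hper$ if $C_\kappa=\Z$. Part 2 holds because each $g\in\Gamma$ commutes with all matchings.

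For part 1, fix a cell $D$. Each $i\in A(D)$ is active in some window, and each zone in $F(D)$ is a window. If all windows are rigid, Lemma~\ref{lm:rigid} gives case a). If some window $Y$ is flat, Lemma~\ref{lm:flat} gives case a) when $Y$ is cardinal, and case b) otherwise.

For part 3, define $h_j$ by the stated rule on each $X_j$, including $j=0$. It maps every orbit increasingly onto itself. So it is an increasing bijection of $X_j$, and hence a homeomorphism. We check that $F(h(x))=h_0(F(x))$ on each cell $D$, noting that $h(D)=D$. In case a), $h$ agrees with $g$ on all $D_i$, $i\in A(D)$, and on $F(D)$. In case b), the equality follows from \eqref{eq:repr} and property 3 of Section~\ref{sec:poly}. So $h$ is a symmetry.

Finally, apply the same construction to a path $g^s$ from $\id$ to $g$ in $\Gamma$, and to the maps $(1-s)\id+s\varphi_\kappa\in H_\kappa$. This gives a pointwise continuous path of symmetries from $\id$ to $h$.
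\end{proof}

\section{Uniqueness}
\label{sec:uniq}

\begin{proof}[Proof of Theorem~\ref{th:types}]
Since $\Gamma=G^0$, the symmetries constructed in part 3 of Theorem~\ref{th:main} belong to $\Gamma$. Together with part 2, this shows that the group induced on $Z\in\kappa$ is exactly $H_\kappa$, and gives the product decomposition.

The sum on $(0,\infty)^2$ has ratio type, the sum on $\R^2$ has interval type, and the minimum on $\R^n$ has ordinal type. The function \eqref{eq:floor} on $\R^n$, $n\ge2$, commutes with $\Hper$, so $\R^n$ is a single non-cardinal cell. Its zero set contains all integer vectors with zero sum, and is therefore not covered by finitely many hyperplanes $\{x_j=q\}$. Every level set of a lattice polynomial is so covered. Hence the type is periodic.

Let $g\in G$. As $G^0$ is normal, $g$ maps a zone $Z$ onto a zone $Z'$ and conjugates the two induced groups, so the types agree. Put $\psi=f_{Z'}\circ g\circ f_Z^{-1}$. In the cardinal case, $\psi$ conjugates translations to translations, since the nontrivial ones are the affine maps without fixed points. So $\psi(t+b)-\psi(t)$ depends only on $b$, and $\psi$ is affine. In the periodic case, $\psi$ conjugates the smallest upward matching of $Z$ with itself to that of $Z'$. That is, $\psi(t+1)=\psi(t)+1$.
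\end{proof}

\section{Strictly monotone preferences}
\label{sec:strict}

Assume the hypotheses of Theorem~\ref{th:strict}, and identify the interior of each $X_i$ with $\R$. By \textbf{A2}, $G$ is closed in the group of rescalings, so it is Polish. In this section superscripts index sequences.

\begin{lemma}\label{lm:cont}
If $g^k\in G$ converge to the identity pointwise on a nonempty open box, then $g^k\to\id$.
\end{lemma}
\begin{proof}
Enlarge the sides of the box to maximal open intervals $B_i$ on which $g^k_i\to\id$, and let $B$ be their product. Then $g_0^k\to\id$ on the open interval $F(B)$. Suppose that $B_i$ has a finite endpoint $a$, say the upper one. Take $s'\gg s$ in $\prod_{j\ne i}B_j$. For $t\in B_i$ close to $a$ we have $F(t,s)<F(a,s)<F(t,s')$. So $F(a,s)\in F(B)$, and $F(t,s)\in F(B)$ for all $t$ near $a$. For these $t$ we get $F(g^kt,g^ks)\to F(t,s)$, while $g^ks\to s$. Strict monotonicity forces $g^kt\to t$. This contradicts the maximality of $B_i$.
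\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strict}]
Let $V$ be the set of $g\in G$ such that all $g_i$ and $g_i^{-1}$ move each point of $[-5,5]$ by less than $1$. We show that $V$ is relatively compact. By Helly's selection theorem, any sequence in $V$ has a subsequence $g^k$ such that $g^k_i\to\gamma_i$ and $(g^k_i)^{-1}\to\delta_i$ pointwise on $[-5,5]$, with $\gamma_i,\delta_i$ nondecreasing.

Let $x\in(-5,5)^n$. Level sets of $F$ have no facets. By Lemma~\ref{lm:baire} there is therefore $y\sim x$ in $(-5,5)^n$ such that each $\gamma_i$ is continuous at $y_i$. For small $\varepsilon>0$ there is $\eta>0$ with $x-\eta\one\succ y-\varepsilon\one$ and $y+\varepsilon\one\succ x+\eta\one$. Apply $g^k$ and pass to the limit. Writing $\gamma(x^\pm)$ for the vectors of one-sided limits, we get
\[
F(\gamma(y-\varepsilon\one))\le F(\gamma(x^-))\le F(\gamma(x^+))\le F(\gamma(y+\varepsilon\one)).
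\]
Letting $\varepsilon\to0$ and using strict monotonicity gives $\gamma(x^-)=\gamma(x^+)$. So all $\gamma_i$, and likewise all $\delta_i$, are continuous on $(-5,5)$, and the convergence is locally uniform there.

It follows that $\delta_i\gamma_i=\gamma_i\delta_i=\id$ on $(-3,3)$. Hence $(g^k)^{-1}g^l$ and $g^l(g^k)^{-1}$ tend to the identity on $(-3,3)^n$ as $k,l\to\infty$. By Lemma~\ref{lm:cont} they do so in $G$. A Polish group is complete in its two-sided uniformity, so $g^k$ converges. Thus $G$ is locally compact.

Compact subgroups of $G$ are trivial, since the largest point of a compact orbit is fixed. By the Gleason--Yamabe theorem, $G$ is a Lie group. It is separable, so $G^0$ has countable index. Hence absolute levels have countable $G$-orbits, whereas zones are uncountable.

Finally, suppose that there is a non-cardinal class $\kappa$. Choose $\varphi_\kappa\ne\id$ in $H_\kappa$ that is the identity on some interval. Part 3 of Theorem~\ref{th:main} gives a nontrivial symmetry that is the identity on an open box. This contradicts Lemma~\ref{lm:cont}.
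\end{proof}

\section{Informational bases}
\label{sec:bases}

\begin{proof}[Proof of Corollary~\ref{cor:list}]
No level of any $X_i$ is absolute, so $X$ is a single cell. If it is non-cardinal, Theorems~\ref{th:main} and~\ref{th:types} give case 1 or 2. These cases are realized by the minimum and by \eqref{eq:floor}.

Otherwise, identify $X$ with $\R^n$ by cardinal value functions. By Theorem~\ref{th:types}, $G$ is a closed subgroup of $\Hint^n$, hence a Lie group with identity component $G^0$. The linear parts of the elements of $G^0$ form a connected Lie subgroup of $(0,\infty)^n$, which is simply connected. So the group $T$ of translations in $G^0$ is connected, and is a linear subspace. The given $g$ is a translation by a positive vector. Choose the units so that this vector is $\one$.

The function $\tau\mapsto F(\tau\one)$ is strictly increasing. Otherwise, translation invariance and monotonicity would make $F$ constant. We may therefore normalize $F$ by $t\sim F(t)\one$. Then $F(t+w)=F(t)+F(w)$ for $w\in T$, and $F$ is linear on $T$.

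Let $h(t)=a\cdot t+b$ belong to $G^0$, where the product is coordinatewise. Conjugation by $h$ shows that $a\cdot T=T$. In particular $a\in T$, so $h_0(c)=F(ca+b)=cF(a)+F(b)$. Evaluating \eqref{eq:equi} at $w\in T$ gives $F(a\cdot w)=F(a)F(w)$.

Let $\lambda$ be a coordinate of $a$, and put $B=\{i:a_i=\lambda\}$. The vector $\one_B$ is a polynomial in $a$, so it lies in $T$, and $\lambda F(\one_B)=F(a)F(\one_B)$. If $F(\one_B)=0$, then $F$ is constant along $\one_B$, and by monotonicity does not depend on the agents in $B$. Hence $\lambda=F(a)$, and all coordinates of $a$ are equal.

So either $G^0=T$, or $G^0$ is generated by $T$ and a one-parameter group of dilations, whose centre we take as the origin. If $T=\R^n$, then $F$ is linear and the dilations are present. This gives cases 3 and 4.

To realize these cases, let $\pi$ be the orthogonal projection onto $T^\perp$, take $0<\varepsilon<1/n$, and put
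\[
F(t)=\frac1n\sum_it_i-\varepsilon\rho(\pi t),\qquad
\rho(s)=\begin{cases}\|s\|&\text{in case 3},\\ \sqrt{1+\|s\|^2}-1&\text{in case 4}.\end{cases}
\]
Then $F$ is strictly increasing, so the cell is cardinal, and $G^0$ contains the required group. The flow $t\mapsto t+\tau\one$ has no fixed levels, so it consists of translations of the cardinal value functions. These functions are therefore affine in $t$. By the argument above, every $h\in G^0$ has the form $\lambda t+b$, and $h_0$ is affine with slope $\lambda$. So $\rho(\lambda s+\pi b)-\lambda\rho(s)$ is constant in $s\in T^\perp$. Comparing minimizers gives $\pi b=0$. In case 4, comparing second-order terms at $s=0$ also gives $\lambda=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arrow}]
Put $x\cgeq^*y$ if $x'\succ y'$ whenever $x'\gg x$ and $y\gg y'$. This relation is closed, monotone and $\Gamma$-invariant. It contains $\cgeq$, so it is complete, and $x\succ^*y$ implies $x\succ y$. If $x\gg y$, we can choose $x\gg x'\gg y'\gg y$, which shows that $y\cgeq^*x$ fails. So $x\succ^*y$.

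For transitivity, let $x\cgeq^*y\cgeq^*z$, $x'\gg x$ and $z\gg z'$. Choose $g\in\Gamma$ with $gy\gg y$, so close to the identity that $g^{-1}x'\gg x$. Choose $w$ with $gy\gg w\gg y$. Then $y\gg g^{-1}w$, so $g^{-1}x'\succ g^{-1}w$. Hence $x'\succ w\succ z'$, and $x\cgeq^*z$.

No individual level is absolute, so $\R^n$ is a single cell. Part 1 of Theorem~\ref{th:main}, applied to $\cgeq^*$, completes the proof.
\end{proof}

\end{document}
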